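# Improper Policy Learning under Recursive Entropic Risk: For a Risk Seeker, Longer Horizons Can Need Fewer Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the recursive entropic risk measure (ERM), a finite discounted MDP has a stationary deterministic optimal policy. Known algorithms with a generative model return a policy of this type, and their sample complexity is exponential in $|\beta|H$, where $\beta$ is the risk parameter and $H=1/(1-\gamma)$. We ask whether the learner should return such a policy at all. Fix a relative accuracy $\eta\le 1/2$, so that the permitted error is $\eta H$. For a risk-seeking agent, we show that a randomized policy with memory can be learned from polynomially many samples, uniformly in $\beta<0$. For fixed $\beta$, with $S$ states, $A$ actions and moderately long horizons, the minimax sample complexity is $(SA)^{1/\eta+o(1)}$. It then *decreases* with the horizon: it equals $H(SA/H)^{1/\eta}$ up to a factor $S\,(SA)^{o(1)}$, and eventually it is zero. At the same accuracy, exponentially many samples remain necessary for deterministic policies, for randomized Markov policies, for value learning, and for risk-averse agents, provided $\eta$ is small enough.

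## 1 Introduction

Mortensen and Talebi [1] initiated the study of sample complexity for discounted MDPs under recursive ERM. Their upper and lower bounds are exponential in $|\beta|H$, for both risk-averse ($\beta>0$) and risk-seeking ($\beta<0$) agents, and for both value learning and policy learning. The best upper bound we know for policy learning is due to Bahrami, Mortensen and Talebi [2]. It is at least $SA(e^{|\beta|H}-1)$ at every accuracy $\varepsilon$.

In both papers the learner returns a map from states to actions. This costs nothing in planning, since some such map is optimal. We show that it can cost a great deal in learning.

The reason is that a risk seeker pays little for guessing. A policy that is right with probability $1/M$ loses about $\log(M)/|\beta|$. A transition too rare to appear in $N$ samples costs about $\log(N)/|\beta|$ each time the optimal policy relies on it, so the optimal policy cannot rely on many of them. The learner may therefore guess where these transitions are instead of finding them. To act on a guess it must travel to the guessed location, and this requires memory.

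### 1.1 Main Contributions and Paper Organization

We work at accuracy $\varepsilon=\eta H$, a fixed fraction of the range of the values. The lower bounds of [1] concern $\varepsilon=O(1/|\beta|)$, so they neither cover this regime nor conflict with our results.

- **Polynomial sample complexity.** For all $\beta<0$ and all $\gamma$, $(SAH)^{O(1/\eta)}$ samples suffice (Corollary 1).
- **The exact exponent.** For fixed $\beta<0$ and $H\gg\log(SA)$, $(SA)^{1/\eta+o(1)}$ samples suffice, whatever $H$ is. This is optimal for subpolynomial horizons, so the sample complexity is not linear in $SA$.
- **Longer horizons are easier.** For polynomial horizons we determine the sample complexity up to a factor of about $S$, for every $\eta\le1/2$. For example, let $A=2$, $\beta=-1$ and $\eta=1/10$. Up to $S^{o(1)}$, the sample complexity is $S^{10}$ at $H=\log^2S$ and lies between $S^{5.5}$ and $S^{6.5}$ at $H=\sqrt S$. At $H=7S$ it is zero.
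- **Each ingredient is needed.** Without randomization, memory or risk seeking, the exponential dependence returns (Theorem 4).

| Problem at accuracy $\eta H$ | Samples | Result |
|---|---|---|
| $\beta<0$, any policy, $\log(SA)\ll H\le (SA)^{o(1)}$ | $(SA)^{1/\eta}$ | Corollary 2 |
| $\beta<0$, any policy, $\log(SA)\ll H\ll S/\log(SA)$ | between $H(SA/H)^{1/\eta}$ and $SH(SA/H)^{1/\eta}$ | Corollary 2 |
| $\beta<0$, deterministic policies with memory | $e^{\Omega(H)}$ | Theorem 4 |
| $\beta<0$, randomized Markov policies | $e^{\Omega(H)}$ | Theorem 4 |
| $\beta<0$, value learning | $e^{\Omega(H)}$ | Theorem 4 |
| $\beta>0$, any policy | $e^{\Omega(H)}$ | Theorem 4 |

*Table 1: Results for fixed $\beta$ and small fixed $\eta$, omitting factors $(SA)^{o(1)}$. The statements give the exact conditions.*

Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 describes two algorithms, Section 5 states their guarantees, and Section 6 proves them. Section 7 gives the lower bounds and Section 8 concludes. The appendices contain the remaining proofs.

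## 2 Related Work

**Learning under ERM.** Beyond [1, 2], the discounted recursive problem has been studied with offline data [3] and for optimized certainty equivalents [4]. For finite horizons, Fei et al. [5] introduced the exponentiated Bellman equation to regret analysis, and we also work in these coordinates. Essakine and Vernade [6] give tight bounds for best policy identification at small $\varepsilon$. The worst-case ERM guarantees in all these works are exponential in the horizon.

**Improper learning.** The logarithmic price of a mixture under an exponential criterion is the principle behind Vovk's aggregating algorithm [7]. The closest analogue of our result is in logistic regression, where Foster et al. [8] use improper predictors to remove an exponential dependence on the norm. Memory is also known to help for some nonstandard objectives in a known MDP [9]. In our setting it is useless once the MDP is known.

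**Techniques.** Committing to a random plan instead of randomizing each action is the idea of posterior sampling [10]. Computing one policy per target is common in reward-free exploration [11]. We use a fresh batch of samples per stage, as in [12], and truncated empirical means, as in [13]. Lemma 1 encodes a hypothesis by the list of corrections needed to reach it, a device from sample compression [14]. Theorem 3 chains together trees with one hidden leaf, of the kind used in [6, 15].

## 3 Background

**Notations.** For a measure $P$ on the states, $Pf=\sum_yP(y)f(y)$. Powers of functions and inequalities between them are pointwise, and $a\wedge b=\min\{a,b\}$. We write $a\ll b$ for $a/b\to0$.

### 3.1 Values of General Policies

An MDP has a state set $\mathcal S$ of size $S$, an action set $\mathcal A$ of size $A\ge2$, known rewards $R(z)\in[0,1]$ and unknown transitions $P_z$, where $z\in Z=\mathcal S\times\mathcal A$. Put
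$$H=\frac1{1-\gamma},\qquad \lambda=\frac{|\beta|}{\gamma},\qquad \rho(X;\beta)=-\frac1\beta\log\mathbb E e^{-\beta X}.$$

A policy maps each history $h$, ending in a state $s$, to a distribution on actions. Its value is the unique bounded solution of the $\gamma$-contractive recursion
$$V^\pi(h)=\rho\big(R(s,a)+\gamma V^\pi(h,a,s');\ \beta/\gamma\big),\qquad a\sim\pi(\cdot|h),\ s'\sim P_{s,a}. \tag{1}$$
For deterministic $\pi$, the right side equals $R(s,a)+\gamma\rho(V^\pi;\beta)$, which is the definition in [1]. If $\pi$ is stationary and rewards depend only on the state, (1) is the recursion of [1] for the Markov chain induced by $\pi$.

The optimal value satisfies $V^*(s)=\max_a\{R(s,a)+\gamma\rho(V^*(s');\beta)\}$ [1]. By monotonicity, $V^\pi\le V^*$ for every policy, so enlarging the policy class does not change the benchmark. We write $V^*_{\beta'}$ for the optimal value at another risk parameter $\beta'$.

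For $\beta<0$, the function $u^\pi=e^{\lambda V^\pi}$ takes values in $[1,e^{\lambda H}]$ and satisfies
$$u^\pi(h)=\mathbb E\big[e^{\lambda R(s,a)}\,u^\pi(h,a,s')^\gamma\big]. \tag{2}$$

**Remark 1.** In (1) the agent treats its own coin flips like any other randomness, as it would under ERM of the total return. This matters. If actions are instead averaged outside $\rho$, the sample complexity stays exponential (Appendix B.2).

### 3.2 Learning Performance

An algorithm makes at most $T$ adaptive queries, each returning a sample from a chosen $P_z$, and outputs a policy $\hat\pi$. As in [1], it is *$(\varepsilon,\delta)$-policy-correct* if, on every MDP, $\max_s(V^*-V^{\hat\pi})(s)\le\varepsilon$ with probability at least $1-\delta$. Value-correctness is defined likewise, by the max-norm error of an estimate of $Q^*(s,a)=R(s,a)+\gamma\rho(V^*(s');\beta)$.

Let $T^*$ be the smallest $T$ for which an $(\eta H,1/4)$-policy-correct algorithm exists, with no restriction on the type of policy returned.

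## 4 Waypoint Algorithms

In Sections 4–6 we assume $\beta<0$. Both algorithms have parameters $\kappa,\xi\in(0,1/2]$ and an integer $L\ge2$. Set
$$p=1-\kappa,\qquad \alpha=\kappa/p\le1,\qquad \mathcal I=Z\times\{0,\dots,L-1\},\qquad I=|\mathcal I|=SAL.$$
An element $(z,j)\in\mathcal I$ is a *waypoint*. It stands for the guess that the pair $z=(s_z,a_z)$ should be played exactly $j$ steps from now.

### 4.1 Random Waypoints

**Learning.** Let $q=\xi(2I)^{-1/\alpha}$. For each $j\le L-2$, draw $\lceil 24\xi^{-2}q^{-1}\log(2S^2AI/\delta)\rceil$ fresh samples from every pair, and let $\widehat P^j$ be the resulting empirical kernel.

Put $\phi_{z,0}=\mathbf 1_{\{s_z\}}$. The action of waypoint $(z,0)$ is $a_z$ in every state. Given $\phi_i$ for $i=(z,j)$ with $j\le L-2$, let $\tau_{z',i}$ be the largest $\tau$ such that $\widehat P^j_{z'}(\phi_i^\gamma\ge\tau)\ge q/2$, and define
$$\phi_{z,j+1}(s)=\max_a\ e^{\lambda R(s,a)-\xi}\ \widehat P^j_{s,a}\big[\phi_i^\gamma\wedge\tau_{(s,a),i}\big].$$
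The action of waypoint $(z,j+1)$ at $s$ is a maximizer. Finally, let
$$U(z',y)=\{i=(z,j):\ j\le L-2,\ \phi_i(y)^\gamma>\tau_{z',i}\}.$$
These are the waypoints for which $y$ is an unusually good outcome of $z'$.

**Output policy.**

1. Start with a uniformly random waypoint.
2. While holding $(z,j)$ with $j\ge1$, play its action and then hold $(z,j-1)$.
3. While holding $(z,0)$, play $a_z$ and observe the next state $y$. Draw a new waypoint uniformly from $\mathcal I$ or uniformly from $U(z,y)$, each with probability $1/2$. If $U(z,y)$ is empty, use $\mathcal I$ in its place.

This policy uses $O(\log I)$ bits of memory. Computing it takes a number of arithmetic operations polynomial in the number of samples.

### 4.2 Guided Waypoints

When $H$ is large, the policy can afford one long guess at time zero. The next lemma shows that a guess of about $I/M$ bits reduces every later choice from $I$ options to about $M$, in all states at once.

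**Lemma 1 (Compression).** *Let $M,B\ge1$ be integers and let $\Delta\ge1$. For each $y\in\mathcal S$, let $\Phi_y\subset\mathbb R_+^{\mathcal I}$ be a nonempty finite set of vectors whose nonzero entries lie in $[1/\Delta,\Delta]$. There is a set $\Sigma$ of maps $y\mapsto\sigma(y)\in\operatorname{conv}\Phi_y$, with*
$$\log|\Sigma|=O\Big(\frac IM\log(2I\Delta)\log(2SIB)\Big),$$
*that has the following property. Suppose $c\in\mathbb R_+^{\mathcal I}$ and $W(y):=\max_{\phi\in\Phi_y}\langle c,\phi\rangle\in[1,2^B]$ for all $y$. Then some $\sigma\in\Sigma$ satisfies $\langle c,\sigma(y)\rangle\ge W(y)/(24M)$ for all $y$.*

**Learning.** The algorithm has one more integer parameter $M\ge1$. Let $q=\xi(24M)^{-1/\alpha}$ and draw $\lceil24S\xi^{-2}q^{-1}\log(2S^2A/\delta)\rceil$ samples from every pair. Define the set of *familiar* successors and a truncated kernel by
$$F_z=\{y:\widehat P_z(y)\ge q/(2S)\},\qquad \widetilde P_z=e^{-\xi}\,\widehat P_z\mathbf 1_{F_z}.$$

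A *plan* is a sequence $d=(d_0,\dots,d_{L-1})$ of maps $\mathcal S\to\mathcal A$. For a plan $d$, put
$$\mathcal L_k^df(s)=e^{\lambda R(s,d_k(s))}\widetilde P_{s,d_k(s)}[f^\gamma],\qquad \chi^d_{z,j}(s)=\mathbf 1\{(s,d_j(s))=z\},\qquad \phi^d_{z,j}=\mathcal L^d_0\cdots\mathcal L^d_{j-1}\chi^d_{z,j}.$$
Let $\Phi_y$ consist of the vectors $\phi^d(y)=(\phi^d_i(y))_{i\in\mathcal I}$ over all plans $d$. Nonzero entries of $\widetilde P$ are at least $q/(4S)$, so Lemma 1 applies with $\Delta=(4Se^\lambda/q)^L$. Take $B=\lceil\log_2(I\Delta e^{(2+\lambda)H})\rceil$ and let $\Sigma$ be the resulting set.

**Output policy.**

1. At time zero, draw $\sigma$ uniformly from $\Sigma$ and keep it forever.
2. At the current state $y$, draw a plan $d$ from a distribution with $\mathbb E\,\phi^d(y)=\sigma(y)$.
3. Follow $d$ until an unfamiliar transition occurs or $L$ steps have passed. Then return to step 2.

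We make no claim of computational efficiency for this second algorithm.

## 5 Sample Complexity Analysis

Both policies are evaluated at the risk parameter $\beta$ and compete with the optimal value at the slightly milder parameter $p\beta$.

**Theorem 1 (Random Waypoints).** *The algorithm uses $O\big(\xi^{-3}(2SAL)^{1/\kappa}\log(SAL/\delta)\big)$ samples. With probability at least $1-\delta$, at every state,*
$$V^{\hat\pi}\ \ge\ V^*_{p\beta}-\frac E\lambda\ \ge\ V^*-\kappa H-\frac E\lambda, \tag{3}$$
*where $E=4\xi H+(1+H/L)\log(2I)$.*

**Theorem 2 (Guided Waypoints).** *The algorithm uses $O\big(\xi^{-3}S^2A\,(24M)^{1/\kappa-1}\log(SA/\delta)\big)$ samples. With probability at least $1-\delta$, (3) holds at every state with*
$$E=4\xi H+\log I+\Big(1+\frac HL\Big)\log(24M)+O\Big(\frac{SA}{M}\cdot\frac{(1+\lambda)L^2\Lambda^2}{\kappa}\Big),$$
*where $\Lambda=\log\big(24MIH(1+\lambda)/(\xi\kappa)\big)$.*

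The implied constants are absolute.

**Corollary 1.** *For all $\beta<0$, $\gamma\in(0,1)$ and $\eta\in(0,1]$, there is an $(\eta H,\delta)$-policy-correct algorithm that uses $(SAH)^{O(1/\eta)}\log(2/\delta)$ samples.*

Together with the lower bound of Section 7, the two theorems give the dependence on the horizon.

**Corollary 2.** *Fix $\beta<0$ and $\eta\in(0,1/2]$. Let $SA\to\infty$ with $H\gg\log(SA)$.*

*(a) $T^*\le(SA)^{1/\eta+o(1)}$.*

*(b) If $|\beta|\eta<\log A$ and $H\ll S/\log(SA)$, then*
$$H\Big(\frac{SA}H\Big)^{1/\eta}(SA)^{-o(1)}\ \le\ T^*\ \le\ SH\Big(\frac{SA}H\Big)^{1/\eta}(SA)^{o(1)}.$$
*If in addition $H=(SA)^{o(1)}$, then $T^*=(SA)^{1/\eta+o(1)}$.*

*(c) $T^*=0$ whenever $|\beta|\eta H\ge\min\{S,H\}\log A$.*

Part (c) shows that the condition $|\beta|\eta<\log A$ in (b) cannot be weakened.

## 6 Proofs: Sample Complexity Upper Bounds

We use four more lemmas. They are proved in Appendix A, along with Lemma 1.

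A *controller* has a finite memory with initial content $m_0$. In state $s$ with memory $m$, it draws an action $a$ and a new memory $m'$ jointly. Both output policies are controllers, because the memory may include the previous state-action pair.

**Lemma 2 (Controllers).** *Let $x$ be the unique positive solution of $x(s,m)=\mathbb E[e^{\lambda R(s,a)}x(s',m')^\gamma]$. The policy $\pi$ induced by the controller satisfies $u^\pi(s)\ge x(s,m_0)$.*

For $f\ge0$, write $\|f\|_z=(P_z[f^p])^{1/p}$. By Jensen's inequality, $\|f\|_z\le P_zf$. Define
$$\mathcal Gf(s)=\max_a\ e^{\lambda R(s,a)}\,\|f^\gamma\|_{s,a}.$$
The operator $\mathcal G$ is monotone, and $\mathcal G(tf)=t^\gamma\mathcal Gf$ for $t\ge0$.

**Lemma 3 (Milder risk parameter).** *The function $w=\exp(\lambda V^*_{p\beta})$ satisfies $w=\mathcal Gw$. Moreover, $V^*\le V^*_{p\beta}+\kappa H$.*

**Lemma 4 (Rare events).** *If $f,f'\ge0$, $0\le g\le1$ and $P_zg\le q$, then*
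$$\|f+gf'\|_z\le e^{2\xi}P_zf+(q/\xi)^\alpha P_zf'.$$

**Lemma 5 (Concentration).** *Let $\hat r$ be the frequency, in $n\ge24\ell/(\xi^2\nu)$ independent trials, of an event of probability $r$. With probability at least $1-2e^{-\ell}$, both of the following hold. If $\hat r<\nu/2$, then $r\le\nu$. If $\hat r\ge\nu/2$, then $e^{-\xi}r\le\hat r\le e^\xi r$.*

Lemma 3 gives the second inequality in (3). For the first, we must show that $w\le e^Eu^{\hat\pi}$.

### 6.1 Proof of Theorem 1

The sample count follows from $1+1/\alpha=1/\kappa$.

**Step 1: the good event.** The function $\phi_{z,j}$ is independent of batch $j$ and has at most $S$ nonempty upper level sets. Apply Lemma 5 with $\nu=q$ to every such set under every pair, and integrate over the levels up to $\tau_{z',i}$. With probability at least $1-\delta$, for all $z'$ and all $i=(z,j)$ with $j\le L-2$,
$$P_{z'}(\phi_i^\gamma>\tau_{z',i})\le q,\qquad e^{-\xi}P_{z'}[\phi_i^\gamma\wedge\tau_{z',i}]\le\widehat P^j_{z'}[\phi_i^\gamma\wedge\tau_{z',i}]\le e^{\xi}P_{z'}[\phi_i^\gamma\wedge\tau_{z',i}]. \tag{4}$$
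We work on this event.

**Step 2: values of waypoints.** Let $x_i(s)$ be the controller's value, in the sense of Lemma 2, when it holds waypoint $i$ at $s$. Let $v=I^{-1}\sum_ix_i$. By Lemma 2, $u^{\hat\pi}\ge v$.

Put $c_z=x_{z,0}(s_z)$. Let $\bar x_z(y)$ be the average of $x_i(y)^\gamma$ over $i\in U(z,y)$, or $0$ if this set is empty. The redrawing rule and the concavity of $t\mapsto t^\gamma$ give
$$2c_z\ \ge\ e^{\lambda R(z)}\max\{P_z[v^\gamma],\ P_z\bar x_z\}. \tag{5}$$

Define $\psi_{z,j}=c_z^{\gamma^j}\phi_{z,j}$. We claim that $\psi_i\le x_i$ for all $i$. This is clear for $j=0$. If $a$ is the action of $(z,j+1)$ at $s$, then induction and (4) give
$$x_{z,j+1}(s)=e^{\lambda R(s,a)}P_{s,a}[x_{z,j}^\gamma]\ \ge\ c_z^{\gamma^{j+1}}e^{\lambda R(s,a)}P_{s,a}[\phi_{z,j}^\gamma]\ \ge\ \psi_{z,j+1}(s).$$
Hence $v_k:=I^{-1}\sum_z\sum_{j\le k}\psi_{z,j}$ satisfies $v_k\le v$. Since $v_0(s)=I^{-1}\sum_ac_{s,a}$, inequality (5) gives
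$$\mathcal Gv\le2I\,v_0. \tag{6}$$

**Step 3: one application of $\mathcal G$.** We show that for $k\le L-2$,
$$\mathcal Gv_k\le e^{4\xi}I^{1-\gamma}v_{k+1}. \tag{7}$$
Fix $z'=(s,a)$ and put
$$f=\frac1I\sum_z\sum_{j\le k}c_z^{\gamma^{j+1}}\big(\phi_{z,j}^\gamma\wedge\tau_{z',(z,j)}\big),\qquad g(y)=\frac{|U(z',y)|}I.$$
Subadditivity of $t\mapsto t^\gamma$ gives $v_k^\gamma\le I^{-\gamma}\sum_z\sum_{j\le k}\psi_{z,j}^\gamma$. At a state $y$, the terms with index outside $U(z',y)$ appear unchanged in $f$. Each remaining term is at most $x_i(y)^\gamma$. Therefore
$$v_k^\gamma\le I^{1-\gamma}(f+g\,\bar x_{z'}).$$

By (4), $P_{z'}g\le q$ and $e^{\lambda R(z')}P_{z'}f\le e^{2\xi}(v_{k+1}-v_0)(s)$. Since $(q/\xi)^\alpha=1/(2I)$, inequality (5) gives
$$(q/\xi)^\alpha e^{\lambda R(z')}P_{z'}\bar x_{z'}\le c_{z'}/I\le v_0(s).$$
Lemma 4 now yields (7).

**Step 4: iteration.** We have $4\xi=4\xi H(1-\gamma)$. Induction from (6) and (7) therefore gives $\mathcal G^{k+1}v\le2Ie^{4\xi H(1-\gamma^k)}v_k$ for $k\le L-1$. Let $\Gamma=\max_sw(s)/v(s)$. Then
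$$w=\mathcal G^Lw\ \le\ \Gamma^{\gamma^L}\mathcal G^Lv\ \le\ \Gamma^{\gamma^L}\,2I\,e^{4\xi H(1-\gamma^L)}\,v,$$
so $\log\Gamma\le4\xi H+\log(2I)/(1-\gamma^L)$. Finally, $\gamma^L\le e^{-L/H}\le(1+L/H)^{-1}$ implies $1/(1-\gamma^L)\le1+H/L$. ∎

### 6.2 Proof of Theorem 2

The sample count follows from $1/\alpha=1/\kappa-1$. Apply Lemma 5 with $\nu=q/S$ to every entry of $P$. With probability at least $1-\delta$, for all $z$,
$$P_z(F_z^c)\le q,\qquad e^{-2\xi}P_z\mathbf 1_{F_z}\le\widetilde P_z\le P_z\mathbf 1_{F_z}. \tag{8}$$

Each operator $\mathcal L=\mathcal L^d_k$ is monotone and homogeneous of degree $\gamma$. For at most $I$ nonnegative functions $f_i$, concavity and subadditivity of $t\mapsto t^\gamma$ give
$$I^{\gamma-1}\sum_i\mathcal Lf_i\ \le\ \mathcal L\sum_if_i\ \le\ \sum_i\mathcal Lf_i. \tag{9}$$

For a continuation value $f$, define the payoff from ending a plan at waypoint $(z,j)$ by
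$$b_{z,j}(f)=e^{\lambda R(z)}P_z[\mathbf 1_{F_z^c}f^\gamma]\quad(j<L-1),\qquad b_{z,L-1}(f)=e^{\lambda R(z)}P_z[f^\gamma].$$
Put $\theta_j=(q/\xi)^\alpha=1/(24M)$ for $j<L-1$, and $\theta_{L-1}=1$.

**Step 1: the benchmark.** Let $d$ be a plan that always plays a maximizer in $w=\mathcal Gw$. Split $w^\gamma$ over $F_z$ and $F_z^c$. Lemma 4 and (8) give, for $k<L-1$,
$$w\le\sum_z\theta_kb_{z,k}(w)\chi^d_{z,k}+e^{4\xi}\mathcal L^d_kw.$$
For $k=L-1$ this holds without the last term, because $\|\cdot\|_z\le P_z$. Unrolling with the upper bound in (9) gives
$$w(y)\le\langle c,\phi^d(y)\rangle,\qquad c_{z,j}:=e^{4\xi H(1-\gamma^j)}\big(\theta_jb_{z,j}(w)\big)^{\gamma^j}.$$
Since $w\ge1$ and $c_i\le e^{(2+\lambda)H}$, Lemma 1 applies to $c$. So there is $\sigma\in\Sigma$ such that
$$\langle c,\sigma(y)\rangle\ge w(y)/(24M)\quad\text{for all }y. \tag{10}$$

**Step 2: the learner.** Consider the controller after it has drawn this $\sigma$. Let $v(y)$ be its value when it is about to draw a plan at $y$. Let $x^d_k$ be its value at step $k$ of plan $d$, and set $x^d_L=0$. Then $v(y)=\mathbb E\,x_0^d(y)$, and Lemma 2 gives $u^{\hat\pi}\ge v/|\Sigma|$. By (8),
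$$x_k^d\ge\sum_zb_{z,k}(v)\chi^d_{z,k}+\mathcal L_k^dx^d_{k+1}.$$
Unroll with the lower bound in (9) and average over $d$. This gives
$$v(y)\ge\sum_{z,j}I^{-(1-\gamma^j)}\,b_{z,j}(v)^{\gamma^j}\,\sigma_{z,j}(y). \tag{11}$$

**Step 3: comparison.** Let $\Gamma=\max_yw(y)/v(y)$ and $J=Ie^{4\xi H}$. Since $b_i(v)\ge\Gamma^{-\gamma}b_i(w)$, inequality (11) implies
$$v(y)\ge\sum_{z,j}J^{-(1-\gamma^j)}\,\Gamma^{-\gamma^{j+1}}\,\theta_j^{-\gamma^j}\,c_{z,j}\,\sigma_{z,j}(y).$$
Evaluate this at a state attaining $\Gamma$ and use (10). We find that, for some $j$,
$$\Gamma^{1-\gamma^{j+1}}\le24M\,\theta_j^{\gamma^j}J^{1-\gamma^j}.$$
If $j<L-1$, the right side equals $(24MJ)^{1-\gamma^j}$, so $\Gamma\le24MJ$. If $j=L-1$, then $\log\Gamma\le\log J+\log(24M)/(1-\gamma^L)$. In both cases,
$$\log(w/u^{\hat\pi})\le\log J+(1+H/L)\log(24M)+\log|\Sigma|.$$
It remains to substitute $\log(2I\Delta)=O((1+\lambda)L\Lambda/\kappa)$ and $\log(2SIB)=O(\Lambda)$ into Lemma 1. ∎

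### 6.3 Proofs of the Corollaries

**Corollary 1.** Take $\kappa=\eta/2$, $L=\lceil H\rceil$ and $\xi=1/(4H)$ in Theorem 1, so that $E\le1+2\log(2I)$. If $E\le\lambda\eta H/2$, we are done. Otherwise, $e^{|\beta|H}\le e^{2E/\eta}=(SAH)^{O(1/\eta)}$. In that case we use [1, Theorem 2], by which
$$9SAH^4\varepsilon^{-2}\big((e^{|\beta|H}-1)/|\beta|\big)^2\log(4SA/\delta)$$
samples suffice for $(\varepsilon,\delta)$-policy-correctness. Since $(e^{|\beta|H}-1)/|\beta|\le He^{|\beta|H}$, this has the required size. ∎

**Corollary 2.** For (a), take $\xi=1/\log(SA)$ and $L=\lceil\log^2(SA)\rceil$ in Theorem 1. Then $E=o(H)$, so we may take $\kappa=\eta-o(1)$.

For the upper bound in (b), use the same $\xi$ and $L$ in Theorem 2, with $M=\lceil(SA/H)\log^7(SA)\rceil$. Then $\Lambda=O(\log (SA))$ and $E=o(H)$, uniformly over $\kappa\in[\eta/2,\eta]$. With $\kappa=\eta-o(1)$, the sample count is $S^2A(SA/H)^{1/\eta-1}(SA)^{o(1)}$, as claimed. The lower bound is proved in Appendix B.1. Together with (a), it gives the last claim of (b).

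For (c), first let $\pi$ play uniformly random actions. By (2), $\Gamma=\max_se^{\lambda V^*(s)}/u^\pi(s)$ satisfies $\Gamma\le A\Gamma^\gamma$, so $\pi$ loses at most $H\log(A)/\lambda$. Alternatively, draw one of the $A^S$ stationary deterministic policies uniformly and keep it. By Lemma 2, this loses at most $S\log(A)/\lambda$. Since $\lambda\ge|\beta|$, the claim follows. ∎

## 7 Sample Complexity Lower Bounds

Both theorems in this section allow adaptive sampling. They hold even if accuracy is required only at one known initial state $s_0$.

**Theorem 3 (All policies).** *Let $\beta<0$. Let $m,D,K$ be positive integers and put $M=mA$. Assume $4\le M\le\min\{A^D,4e^{\lambda D}\}$ and $K(3m+D)<S$. For every algorithm that makes at most $T$ queries, there is an MDP on which, with probability at least $1/2$,*
$$\lambda(V^*-V^{\hat\pi})(s_0)\ \ge\ (1-\gamma^{KD})\frac HD\log\frac M4-\lambda D-\log8-4Te^{-\lambda D}\log M.$$

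**Theorem 4 (When the exponential dependence remains).** *Fix $\beta\ne0$ and $\eta\in(0,1/2)$, and let $H\to\infty$ with $S\ge3$. An $(\eta H,1/4)$-correct algorithm needs:*

1. *$\Omega(e^{|\beta|(1-2\eta)H})$ samples for value learning, if $\beta<0$;*
2. *$\Omega(e^{|\beta|(1-\eta)H})$ samples if $\beta<0$ and it outputs a deterministic, possibly history-dependent, policy;*
3. *$\Omega(e^{|\beta|(1-\eta)H})$ samples if $\beta>0$, whatever type of policy it outputs;*
4. *$\Omega(e^{|\beta|H/12})$ samples if $\beta<0$ and it outputs a randomized, possibly time-dependent, Markov policy, provided $S\ge2H^2$ and $\eta\le\min\{1/4,\,1/(16|\beta|)\}$.*

**Proof sketch.** Full proofs are in Appendix B. Theorem 3 uses a chain of locks. Each lock has $M$ candidate keys, and the right key works with probability $q$. The optimal policy pays $\log(1/q)$ per lock, while a policy that must guess pays about $\log(M/q)$. We choose the reward per lock to cancel the larger cost. The relative loss is then about $\log M/\log(M/q)$, which equals $\eta$ when $M/q=M^{1/\eta}$. Finding one key takes about $M/q$ queries. The chain needs roughly $H$ locks, which leaves room for only $M\approx SA/H$ keys in each.

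Parts 1–3 of Theorem 4 use the two absorbing states of the construction in [1]. Part 4 uses routes that cross at every step, so that a Markov policy cannot tell which route it is following.

## 8 Concluding Remarks

Stationary deterministic policies suffice for planning under recursive ERM, but requiring them can make learning exponentially harder. At fixed relative accuracy, risk-seeking policy learning has polynomial sample complexity, while value learning and risk-averse policy learning do not.

Several questions remain open. Our bounds for polynomial horizons differ by a factor of up to about $S$. We do not know whether the guarantee of Theorem 2 can be achieved in polynomial time. We have also not determined the exact exponent when $\eta>1/2$ or when $H$ is of order $\log(SA)$.

## Appendix A Technical Lemmas

### A.1 Proof of Lemma 1

For each admissible $c$, we build a short list of records that determines a suitable $\sigma$ without further reference to $c$. The set $\Sigma$ consists of all maps obtained in this way. All ties and other free choices are resolved by fixed rules.

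Let $\mathcal R_y$ be the set of coordinates at which some vector of $\Phi_y$ is nonzero. Then $c_i\le\Delta W(y)$ for $i\in\mathcal R_y$.

**Phase 1: coarse upper bounds.** Visit the states in order of increasing $W$. If $\mathcal R_y$ contains at least $M$ unlabelled coordinates, record $(y,\lceil\log_2W(y)\rceil)$ and give each of them the label $\ell_i=\Delta2^{\lceil\log_2W(y)\rceil}$. Coordinates that are never labelled get $\ell_i=\infty$. There are at most $I/M$ records. They determine $\ell$, and $c\le\ell$.

Just after $y$ is visited, all labels assigned so far are at most $2\Delta W(y)$, and fewer than $M$ coordinates of $\mathcal R_y$ are unlabelled. Let $\mathcal N_y$ consist of the $M$ coordinates of $\mathcal R_y$ with the largest labels, or all of $\mathcal R_y$ if it has fewer. Put $\mathcal R'_y=\mathcal R_y\setminus\mathcal N_y$. Then
$$\ell_i\le2\Delta W(y)\quad\text{for }i\in\mathcal R'_y. \tag{12}$$

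**Phase 2: corrections.** We maintain a vector $\bar c\ge c$, starting from $\bar c=\ell$. For each $y$, consider the bilinear game
$$\max_{\phi\in\operatorname{conv}\Phi_y}\ \ \min_{\iota\in[0,1]^{\mathcal R'_y},\ \sum_i\iota_i\le M}\ \ \sum_{i\in\mathcal R'_y}(1-\iota_i)\,\bar c_i\phi_i.$$
Let $(\phi^0,\iota)$ be a saddle point and $g$ the value. Write $\phi_i^{\max}=\max_{\phi\in\Phi_y}\phi_i$. By mixing the coordinatewise maximizers, choose $\phi^1,\phi^2\in\operatorname{conv}\Phi_y$ such that
$$\phi^1_i\ge\phi_i^{\max}/M\quad(i\in\mathcal N_y),\qquad \phi_i^2\ge\iota_i\phi_i^{\max}/M\quad(i\in\mathcal R'_y).$$
Set $\sigma(y)=(\phi^0+\phi^1+\phi^2)/3$. This map depends only on $\ell$ and $\bar c$. Splitting the sum that defines $W(y)$ into its parts on $\mathcal N_y$, weighted by $\iota$, and weighted by $1-\iota$ gives
$$W(y)\le M\langle c,\phi^1\rangle+M\langle c,\phi^2\rangle+g. \tag{13}$$

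Suppose that $\langle c,\sigma(y)\rangle<W(y)/(24M)$ for some $y$. Then (13) forces $g>W(y)/2$.

Sort the numbers $\bar c_i\phi_i^0$, $i\in\mathcal R'_y$, in decreasing order and cut the list into consecutive blocks of size $M$. The last block may be incomplete. Since $\iota$ is a best response to $\phi^0$, the value $g$ is the sum of the entries outside the first block.

Let $t_k$ be the smallest entry of the $k$-th complete block, and call this block *large* if $t_k\ge g/(2I)$. Every entry of block $k+1$ is at most $t_k$, so $g\le M\sum_kt_k$. There are at most $I/M$ complete blocks, and therefore
$$\sum_{k\text{ large}}t_k\ge\frac g{2M}.$$
If every large block contained a coordinate with $c_i>\bar c_i/2$, we would have $\langle c,\phi^0\rangle\ge g/(4M)>W(y)/(8M)$. This contradicts the assumption on $y$. So some large block $k$ has $c_i\le\bar c_i/2$ at all of its coordinates. Record $(y,k)$, halve $\bar c$ on this block, and recompute $\sigma$. The inequality $\bar c\ge c$ is preserved.

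**Counting.** Just before a coordinate $i$ is halved, (12) gives
$$\bar c_i\ge\frac g{2I\Delta}\ge\frac{W(y)}{4I\Delta}\ge\frac{\ell_i}{8I\Delta^2}.$$
Each coordinate is therefore halved at most $\log_2(16I\Delta^2)$ times. Each record halves $M$ coordinates, so Phase 2 stops after at most $(I/M)\log_2(16I\Delta^2)$ records. At that point $\sigma$ has the required property. The number of possible lists is at most
$$\big(S(B+1)+1\big)^{I/M}\,(SI+1)^{(I/M)\log_2(16I\Delta^2)}. \qquad∎$$

### A.2 Proof of Lemma 2

The equation for $\log x$ is a $\gamma$-contraction, so $x$ exists and is unique. The induced policy is the conditional law of the action given the history. It does not depend on $P$, because the transition probabilities cancel in the conditioning.

For a history $h$ of positive probability, put $\bar x(h)=\mathbb E[x(s,m)\mid h]$. With $h'=(h,a,s')$, the conditional Jensen inequality gives
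$$\bar x(h)=\mathbb E[e^{\lambda R(s,a)}x(s',m')^\gamma\mid h]\le\mathbb E[e^{\lambda R(s,a)}\bar x(h')^\gamma\mid h].$$
Comparing with (2), the finite number $\Gamma=\sup_h\bar x(h)/u^\pi(h)$ satisfies $\Gamma\le\Gamma^\gamma$. Hence $\Gamma\le1$. ∎

### A.3 Proof of Lemma 3

Multiplying the optimality equation at parameter $p\beta$ by $\lambda$ and exponentiating gives $w=\mathcal Gw$. Let $f=e^{\kappa\lambda H}w^p$. Since $R(z)+\gamma H\le H$, every $z=(s,a)$ satisfies
$$e^{\lambda R(z)}P_z[f^\gamma]=e^{\kappa\lambda(R(z)+\gamma H)}\big(e^{\lambda R(z)}\|w^\gamma\|_z\big)^p\le f(s).$$
Thus $f$ is a supersolution of the exponentiated optimality equation at $\beta$, and $e^{\lambda V^*}\le f$. This gives $V^*\le pV^*_{p\beta}+\kappa H\le V^*_{p\beta}+\kappa H$. ∎

### A.4 Proof of Lemma 4

Subadditivity of $t\mapsto t^p$ gives $\|f+gf'\|_z^p\le\|f\|_z^p+\|gf'\|_z^p$. Since $1/p=1+\alpha$, convexity of $t\mapsto t^{1+\alpha}$ then gives
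$$\|f+gf'\|_z\le(1-\xi)^{-\alpha}\|f\|_z+\xi^{-\alpha}\|gf'\|_z.$$
The first term is at most $e^{2\xi}P_zf$. For the second, Hölder's inequality and $g^{1/\alpha}\le g$ give $\|gf'\|_z\le(P_z[g^{1/\alpha}])^\alpha P_zf'\le q^\alpha P_zf'$. ∎

### A.5 Proof of Lemma 5

By Bernstein's inequality, with probability at least $1-2e^{-\ell}$,
$$|\hat r-r|\le\sqrt{\frac{2r\ell}n}+\frac\ell n\le\frac{\xi r}4+\frac{3\ell}{\xi n}\le\frac{\xi r}4+\frac{\xi\nu}8.$$
If $\hat r<\nu/2$, this gives $7r/8\le9\nu/16$, so $r\le\nu$. If $\hat r\ge\nu/2$, it gives $|\hat r-r|\le\xi(r+\hat r)/4$. The claim then follows from $(1+\xi/4)/(1-\xi/4)\le e^\xi$. ∎

## Appendix B Proofs of Lower Bounds

The states $s^G$ and $s^B$ are absorbing, with rewards $1$ and $0$ respectively. Any unused states are copies of $s^B$.

### B.1 Proof of Theorem 3

**Construction.** A *lock* is a deterministic tree with $D$ levels. Its last level has $m$ states, and a level with $k$ states is preceded by one with $\lceil k/A\rceil$ states. Actions select children, with repetitions if needed. Since $m\le A^{D-1}$, there is a single root. Since $\lceil k/A\rceil\le2k/3$ for $k\ge2$, a lock has at most $3m+D$ states.

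Take $K$ locks, give all their states reward $1$, and let $s_0$ be the first root. In each lock but the last, one of the $M$ pairs on the last level is the *key*. It leads to the next root with probability $q=Me^{-\lambda D}/4$ and to $s^B$ otherwise. All other last-level pairs lead to $s^B$. We choose the keys independently and uniformly.

**The optimal value.** Consider the policy that always plays the key, and keep only the successful transitions in (2). Since $\gamma^{kD-1}\le D^{-1}\sum_{t=(k-1)D}^{kD-1}\gamma^t$,
$$\lambda V^*(s_0)\ \ge\ \lambda\sum_{t<KD}\gamma^t-\log\frac1q\sum_{k=1}^{K-1}\gamma^{kD-1}\ \ge\ (1-\gamma^{KD})\frac HD\log\frac M4. \tag{14}$$

**What the samples reveal.** The likelihood factors over the locks. Hence the keys remain independent given the transcript, in which we include the algorithm's own randomness.

Call a lock *exposed* once a query on its last level has returned the next root, or once that level has received more than $M/(2q)$ queries. In an unexposed lock with query counts $n_z$, each pair is the key with posterior probability at most
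$$\frac1{\sum_z(1-q)^{n_z}}\le\frac1{M-q\sum_zn_z}\le\frac2M.$$
So a query on the last level of an unexposed lock returns the next root with probability at most $2q/M$. Also, at most $2qT/M$ locks can exceed the query threshold. The final number $X$ of exposed locks therefore satisfies $\mathbb EX\le4qT/M=Te^{-\lambda D}$.

**The learner's value.** Since $u^\gamma\le u$ for $u\ge1$, backward induction in (2) gives $u^{\hat\pi}(s_0)\le\mathbb E^{\hat\pi}\exp(\lambda\sum_tr_t)$, where the sum of rewards is undiscounted. This sum equals $D(k+1)$ when exactly $k$ locks are opened.

Condition on the transcript and average over the keys. Until the policy acts on the last level of a lock, its trajectory reveals nothing about that lock's key. So it opens an unexposed lock with conditional probability at most $2q/M$, and an exposed lock with conditional probability at most $q$. Hence
$$\mathbb E[u^{\hat\pi}(s_0)\mid\text{transcript}]\le\sum_{k\ge0}e^{\lambda D(k+1)}\Big(\frac{2q}M\Big)^kM^X=2e^{\lambda D}M^X.$$
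By two applications of Markov's inequality, with probability at least $1/2$ we have both $X\le4Te^{-\lambda D}$ and $u^{\hat\pi}(s_0)\le8e^{\lambda D}M^X$. The same then holds for some fixed choice of keys. Combining this with (14) proves the theorem. ∎

**The lower bound in Corollary 2(b).** Fix $\eta'\in(\eta,1)$ such that $|\beta|\eta'<\log A$ for the smallest $A$ in the sequence. Take
$$K=\lceil H\rceil,\qquad m=\Big\lfloor\frac S{6K}\Big\rfloor,\qquad D=\Big\lfloor\frac{\log M}{\lambda\eta'}\Big\rfloor.$$
Then $\lambda\to|\beta|$, $M=\Theta(SA/H)\to\infty$, $D\to\infty$, $KD=o(S)$ and $e^{\lambda D}=\Theta(M^{1/\eta'})$. The choice of $\eta'$ gives $A^D\ge M$ eventually, so Theorem 3 applies.

The first term in its bound is at least $(1-o(1))\lambda\eta'H$. If $T\le HM^{1/\eta'}/\log^2M$, the other terms are $o(H)$. The error then exceeds $\eta H$ with probability at least $1/2$. Letting $\eta'\downarrow\eta$ proves the claim. ∎

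### B.2 Proof of Theorem 4

In each part we give a reference kernel and a finite family of alternatives, every row of which is within total variation distance $q$ of the reference. We show that every permitted output has error greater than $\varepsilon=\eta H$ on at least a third of the family.

This suffices. If $T\le1/(16q)$, a coupling shows that the law of the output under any alternative is within $1/16$ of its law under the reference. Some alternative then has failure probability at least $1/3-1/16>1/4$.

All rewards outside $s^G$ are zero. We use $\lambda\gamma H=|\beta|H$ and $\lambda\varepsilon=|\beta|\eta H+O(1)$. In particular, each $q$ below is less than $1$ for large $H$.

**Part 1.** In the reference, every action at $s_0$ leads to $s^B$. The family consists of the reference and the kernel that leads to $s^G$ with probability $q=2e^{2\lambda\varepsilon-|\beta|H}$. In the first, $Q^*(s_0,\cdot)=0$. In the second, $Q^*(s_0,\cdot)\ge(\log q+|\beta|H)/\lambda>2\varepsilon$. No estimate is accurate for both.

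**Part 2.** Use the same reference. For each action $a$, include the alternative in which only $a$ leads to $s^G$, with probability $q=2e^{\lambda\varepsilon-|\beta|H}$. Then $V^*(s_0)>\varepsilon$, while a deterministic policy has value $0$ on all alternatives but one.

The same family, with $q$ as in Part 1, justifies Remark 1. At least half the actions have probability at most $1/2$ under any policy. If actions are averaged outside $\rho$, the loss on the corresponding alternatives is at least $V^*(s_0)/2>\varepsilon$.

**Part 3.** In the reference, every action at $s_0$ leads to $s^G$. Split the actions into two nonempty groups. For each group, include the alternative in which its actions lead to $s^B$ with probability $q=4e^{\lambda\varepsilon-|\beta|H}$. In both, $V^*(s_0)=\gamma H$. Any policy plays one of the groups with probability at least $1/2$. For that alternative, (1) gives $e^{-\lambda V^\pi(s_0)}\ge q/2$, so $V^\pi(s_0)<\gamma H-\varepsilon$.

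**Part 4.** Let $D=\lceil H\rceil$ and $q=e^{-|\beta|H/12}$. Add states $(t,x)$ for $1\le t\le D+1$ and $x\in\mathbb Z_{D+1}$. Split the actions into two nonempty groups, called moves $0$ and $1$. For $t\le D$, move $b$ leads from $(t,x)$ to $(t+1,x+b)$. In the reference, $s_0$ and all states of layer $D+1$ lead to $s^B$.

The alternatives are indexed by $(x,b)\in\mathbb Z_{D+1}\times\{0,1\}$. In alternative $(x,b)$, the state $s_0$ leads to $(1,x)$ with probability $q$, and the state $(D+1,x+bD)$ leads to $s^G$ with probability $q$. The only route between these two states makes move $b$ at all $D$ steps. Following it shows that
$$\lambda V^*(s_0)\ge Y:=\gamma^{D+2}\lambda H-(1+\gamma^{D+1})\log(1/q).$$

Starting from $s_0$, layer $t$ can be visited only at time $t$. A Markov policy therefore assigns one probability to each move at each state. Let $\pi_t$ be the probability of the $t$-th move on the route.

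States off the route have $u^\pi=1$. Along the route, (2) gives $u_t\le1+\pi_tu_{t+1}^\gamma$, and the same holds with $q$ in place of $\pi_t$ at the two rare transitions. By subadditivity,
$$u^\pi(s_0)\le D+2+\exp\Big(Y+\sum_{t=1}^D\gamma^t\log\pi_t\Big)\le D+2+\exp\big(Y-n\gamma^D\log2\big),$$
where $n$ is the number of steps with $\pi_t\le1/2$.

Each state-move pair lies on exactly one route, and at every state some move has probability at most $1/2$. So the average of $n$ over the family is at least $D/2$. Since $n\le D$, at least a third of the family has $n\ge D/4$. For these alternatives,
$$\lambda(V^*-V^\pi)(s_0)\ge\min\Big\{Y-\log(D+2),\ \frac{D\gamma^D\log2}4\Big\}-\log2.$$
As $H\to\infty$ we have $\gamma^D\to1/e$. The first entry of the minimum is then eventually larger than $0.253\,|\beta|H$, and the second is eventually larger than $0.063\,H$. Since $\lambda\varepsilon\le\min\{|\beta|H/4,\ H/16\}+O(1)$, the error exceeds $\varepsilon$. ∎
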